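# NEAR-OPTIMAL FEEDBACK CONTROLS WITH UNIQUE CLOSED-LOOP TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

A feedback control is admissible in the classical sense if its closed-loop equation has exactly one forward solution from every initial time and state. We prove that a finite-horizon control problem for an ordinary differential equation has, for every $\varepsilon>0$, an admissible feedback that is $\varepsilon$-optimal from all initial data. We assume only a compact control set, continuous data, and dynamics that are locally Lipschitz and of linear growth in the state. The result follows from a synthesis theorem for continuous viscosity supersolutions. That theorem also solves terminal-cost problems with open state constraints. It further shows that a locally Lipschitz system with compact control set, if globally asymptotically controllable to an equilibrium, can be stabilized by a time-periodic feedback with unique forward solutions. Examples show that exact optimality, continuous dependence on the initial state, closed constraints and time-invariant stabilization cannot be had in general.

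*Key words.* Near-optimal control, admissible feedback, discontinuous differential equation, viscosity supersolution, state constraint, stabilization.

**1. Introduction.** A feedback law is meant to determine the motion of a system. Following Fleming and Rishel (1975), Zhou (1996) therefore calls a feedback *admissible* when the closed-loop equation has one and only one solution from each initial time and state. His Theorem 5.3 tests whether a given admissible feedback is near-optimal, and he exhibits such feedbacks for a production model. The question of existence is left open. Does every problem have an admissible feedback that is nearly optimal from all initial data?

Near-optimal feedbacks must in general be discontinuous (Bressan 1998, Ishii and Koike 2000), and the closed-loop equation of an optimal synthesis may have extra solutions (Piccoli and Sussmann 2000). The existing theory meets these difficulties in three ways. The first replaces the differential equation by a sampling procedure or its limits; see Rowland and Vinter (1991), Nobakhtian and Stern (2000) and, for stabilization, Clarke, Ledyaev, Sontag and Subbotin (1997). The second keeps the feedback smooth and, for general semiconcave value functions, measures the loss in an integral norm over initial states (Kunisch and Vásquez-Varas 2023). The third, and the closest to this paper, uses the *patchy feedbacks* of Ancona and Bressan (1999, 2007) and Bressan and Priuli (2007). These have Carathéodory solutions, all of which are stabilizing or nearly optimal, but forward uniqueness is given up.

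There is a reason for this. The solution set of a patchy vector field is closed under uniform convergence, as is the set of Filippov solutions of a bounded field. Closedness and uniqueness together force continuous dependence on the initial state, and continuous dependence is incompatible with near-optimality already in one dimension (Example 5.1). An admissible near-optimal feedback must thus separate neighboring trajectories without ever letting a trajectory branch.

We show that this can always be done. For a compact control set, continuous costs, and continuous dynamics that are locally Lipschitz and of linear growth in the state, Theorem 5.1 gives one admissible feedback that is $\varepsilon$-optimal from every initial time and state. Each of its trajectories switches control finitely many times. No convexity, controllability or differentiability is needed, and the control set may be finite. To our knowledge this is the first general existence theorem in the admissible class.

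The result is a case of Theorem 4.1, which turns any continuous viscosity supersolution into a feedback with unique trajectories. We apply that theorem also to terminal-cost problems with open state constraints, with no inward-pointing condition, and to systems with Markovian switching and bounded costs. For systems with an equilibrium and a compact control set, it adds forward uniqueness to the stabilization theorem of Ancona and Bressan (1999). The price is periodic dependence on time, which cannot be avoided in general.

The proof rests on two ideas. The first is a *tear*: a feedback with two values that has unique solutions, yet empties a neighborhood of a hypersurface. Short sequences of tears, repeated periodically, move every trajectory away from those corners of the value function at which a choice must be made. The second is an estimate showing that a steepest-descent feedback does not return to such a corner before the next tears.

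Several ingredients are borrowed. Inf-convolution is used for feedback design by Clarke et al. (1997) and Ishii and Koike (2000). Minima of finitely many quadratics are used by Ancona and Bressan (2007) and Bressan and Priuli (2007). Interfaces crossed by all velocities come from Bressan (1988). The estimate just mentioned is a quantitative relative of the known behavior of superdifferentials along optimal trajectories (Zhou 1990, Cannarsa and Frankowska 1991). The use of time dependence in stabilization goes back to Sontag and Sussmann (1980) and Coron (1992).

The paper is arranged as follows. Definitions and assumptions are collected in §2. Tears are constructed in §3, and the synthesis theorem is proved in §4. It is applied to near-optimal control in §5 and to stabilization in §6. Some limitations and open questions are discussed in §7.

**2. Preliminaries.** Let $\Gamma\subset R^m$ be compact and nonempty. For $(s,y)\in[0,T]\times R^d$, consider the problem

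$$\text{minimize } J(s,y;u(\cdot))=\int_s^T L(t,x(t),u(t))\,dt+h(x(T)),\tag{2.1}$$

$$\text{subject to } \dot x(t)=f(t,x(t),u(t))\ \text{ a.e.},\qquad x(s)=y,\tag{2.2}$$

over measurable controls with values in $\Gamma$. The infimum is denoted by $V(s,y)$.

DEFINITION 2.1. A *feedback* is a Borel function $\mathbf u(t,x)$ with values in $\Gamma$. A *closed-loop solution* is an absolutely continuous function satisfying

$$\dot x(t)=f\big(t,x(t),\mathbf u(t,x(t))\big)\quad\text{a.e.}\tag{2.3}$$

The feedback is *admissible* if, for every $(s,y)\in[0,T]\times R^d$, there is exactly one closed-loop solution on $[s,T]$ with $x(s)=y$. It is *$\varepsilon$-optimal* if, for every $(s,y)$, the cost of this solution is at most $V(s,y)+\varepsilon$.

*Notation.* We write $z=(t,x)$ and $z(t)=(t,x(t))$. A *trajectory* is a curve $z(\cdot)$, defined on an interval, that solves the equation in (2.2) for some control. It is a *$u$-trajectory* if the control is the constant $u$. Norms are Euclidean, and $D^-W(z)$ is the Fréchet subdifferential of $W$ with respect to $(t,x)$. Along a trajectory, $\int L$ denotes the integral of its running cost.

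*Assumptions.* In §§2–4, $\Omega$ is an open subset of $R\times R^d$, trajectories lie in $\Omega$, and the following holds.

(A1) $f$ and $L$ are continuous on $\Omega\times\Gamma$. On each compact subset of $\Omega$, $f$ is Lipschitz in $x$, uniformly in $(t,u)$.

For problem (2.1)–(2.2) we use the following.

(A2) $f$, $L$ and $h$ are continuous, $f$ is locally Lipschitz in $x$ uniformly in $(t,u)$, and $|f(t,x,u)|\le C(1+|x|)$.

REMARK 2.1. Assumption (A2) is weaker than (A1)–(A3) of Zhou (1996). Under (A2) we extend $f$ and $L$ to all $t$ by their values at $t=0$ and $t=T$. Then (A1) holds with $\Omega=R\times R^d$, and by Gronwall's inequality $V$ is finite and continuous for $s\le T$.

DEFINITION 2.2. A continuous function $W$ on $\Omega$ is a *supersolution* if

$$\min_{u\in\Gamma}\{p+q\cdot f(z,u)+L(z,u)\}\le0\quad\text{for all } z\in\Omega,\ (p,q)\in D^-W(z).\tag{2.4}$$

This is the usual viscosity inequality for the Hamilton-Jacobi equation. The following criterion is standard.

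LEMMA 2.1. *Let $W$ be continuous. Suppose that for each $z=(s,y)\in\Omega$ and all small $\delta>0$, some trajectory from $z$ satisfies $W(z(s+\delta))+\int_s^{s+\delta}L\le W(z)+\delta^2$. Then $W$ is a supersolution.*

PROOF. For $(p,q)\in D^-W(z)$, the inequality gives $\int_s^{s+\delta}(p+q\cdot f+L)\le o(\delta)$. Divide by $\delta$ and use the continuity of $f$ and $L$. □

DEFINITION 2.3. A feedback $\mathbf u$ is *tame* on an open set if it takes finitely many values on each compact subset and has the following properties there.

(i) From every point $z$, the $\mathbf u(z)$-trajectory is a closed-loop solution for a short time, and $\mathbf u$ is constant along it during that time.

(ii) Along every closed-loop solution, $\mathbf u(z(\cdot))$ is constant on a right neighborhood of each time.

(iii) For each compact $K$, the number of discontinuities of $\mathbf u(z(\cdot))$ is bounded uniformly over the closed-loop solutions lying in $K$.

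LEMMA 2.2. *If $\mathbf u$ is tame on $\Omega$, then exactly one maximal forward closed-loop solution starts at each point of $\Omega$. It eventually leaves every compact subset of $\Omega$, and its control is piecewise constant on compact time intervals.*

PROOF. Local existence is (i). By (ii), any solution from $z$ initially follows the $\mathbf u(z)$-trajectory, which is unique by (A1). So two solutions from the same point have no time at which they part. If a solution on a bounded interval $[s,t^*)$ returns to a compact set at times tending to $t^*$, then it converges to a point of $\Omega$, because $f$ is bounded near that set. It can then be continued. The last assertion follows from (ii) and (iii). □

**3. Cells and tears.** We first describe sets along which tame feedbacks can be pieced together.

DEFINITION 3.1. A Borel set $P\subset\Omega$ is a *cell of order $n$* if, for every trajectory, the set of times spent in $P$ is the intersection of its domain with a union of at most $n$ intervals of the form $[a,b)$. Infinite endpoints are allowed.

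For example, a time slab $\{a\le t<b\}$ is a cell of order 1.

LEMMA 3.1. *Let $\{P_k\}$ be a locally finite partition of $\Omega$ into cells. Let $\mathbf u_k$ be tame on an open set containing the closure of $P_k$ in $\Omega$. Then the feedback equal to $\mathbf u_k$ on $P_k$ is tame.*

PROOF. Every trajectory stays for a positive time in the cell where it starts. This gives (i) and (ii). A compact set meets finitely many cells, and each is visited during a bounded number of intervals. This gives (iii) and the local finiteness of the range. □

LEMMA 3.2. *For every open cover of $\Omega$, there is a locally finite partition of $\Omega$ into cells $P_1,P_2,\dots$ such that $P_n$ has order $n$ and its closure is a compact subset of a member of the cover.*

PROOF. Given $(t_0,x_0)\in\Omega$, let $|f|<M$ on a neighborhood of this point. For small $\delta>0$, put $\theta(x)=\delta-|x-x_0|/M$ and

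$$D=\{(t,x):\ t-t_0+\theta(x)\ge0>t-t_0-\theta(x)\}.$$

A trajectory that meets $D$ satisfies $|x(t)-x_0|\le3M\delta$ for $|t-t_0|\le\delta$. During that time both functions $t-t_0\pm\theta(x(t))$ are strictly increasing. Hence $D$ is a cell of order 1. It is also an arbitrarily small neighborhood of $(t_0,x_0)$.

Choose a locally finite sequence $D_1,D_2,\dots$ of such sets that covers $\Omega$, each with compact closure in a member of the given cover. Put $P_n=D_n\setminus\bigcup_{k<n}D_k$. □

In the rest of this section, $\Omega=R\times R^d$, $|f|\le M$, and $f$ is Lipschitz in $x$ with constant $\Lambda$. The next lemma constructs a tear.

LEMMA 3.3. *Let $g\in C^1(R\times R^d)$, $u,v\in\Gamma$ and $\eta>0$. Let $E$ be a compact set on which*

$$g_x(z)\cdot\big(f(z,v)-f(z,u)\big)\ge\eta.\tag{3.1}$$

*Then there are an open set $U\supset E$ and $\tau_0>0$ with the following property. For every $a\in R$ and $0<\tau\le\tau_0$, there is a tame feedback with values in $\{u,v\}$ whose solutions on $[a,a+\tau]$ satisfy*

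$$z(a+\tau)\in U\ \Longrightarrow\ |g(z(a+\tau))|\ge\eta\tau/8.$$

PROOF. Put $w(z)=f(z,v)-f(z,u)$. Choose a smooth, compactly supported $\chi$ with $0\le\chi\le1$, equal to 1 on an open set $U\supset E$, such that $g_x\cdot w\ge\eta/2$ on its support. Let $b=a+\tau$ and $r=\eta\tau/8$. For $t\in[a,b]$, let $\pi(t,x)$ be the position at time $b$ of the $u$-trajectory through $(t,x)$. Define

$$G_\pm(t,x)=(g\pm r\chi)(b,\pi(t,x)),\qquad B=\{(t,x):\ a\le t<b,\ \ G_+\ge0>G_-\}.$$

The feedback is $v$ on $B$ and $u$ elsewhere. The functions $G_\pm$ are locally Lipschitz and constant along $u$-trajectories. Also, $\chi(b,\pi(z))>0$ for $z\in B$.

Consider a trajectory on a subinterval of $[a,b]$ whose control takes values in $\{u,v\}$. We claim that, for small $\tau$ and almost every $t$,

$$\frac{d}{dt}G_\pm(z(t))\ \begin{cases}=0,&\text{if the control is } u,\\ \ge\eta/4,&\text{if the control is } v\text{ and the trajectory meets } B.\end{cases}\tag{3.2}$$

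Fix $t$ at which these derivatives exist and the state equation holds. Suppose the control is $v$, and write $x=x(t)$ and $w=w(z(t))$. At time $t+\delta$, the trajectory is within $o(\delta)$ of the $u$-trajectory through $(t,x+\delta w)$. Therefore

$$G_\pm(z(t+\delta))=G_\pm(t,x+\delta w)+o(\delta).$$

If the control is $u$, the same holds with $w=0$, which proves the first case. For the second, Gronwall's inequality gives

$$|\pi(t,x+\delta w)-\pi(t,x)-\delta w|\le(e^{\Lambda\tau}-1)\delta|w|.$$

So the derivative is at least $q\cdot w-(e^{\Lambda\tau}-1)|q||w|$, where $q=(g\pm r\chi)_x(b,\pi(t,x))$. Since the trajectory meets $B$, both $z(t)$ and $(b,\pi(t,x))$ lie within $O(\tau)$ of a single point of the support of $\chi$. The lower bound is thus at least $\eta/2-o(1)$ as $\tau\to0$, uniformly in $a$ and in the trajectory. This proves (3.2).

By (3.2), $G_+$ and $G_-$ are nondecreasing on $[a,b]$ along every closed-loop solution. At a time in $[a,b)$, there are three possibilities.

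- If $G_-\ge0$, this inequality persists, and the solution remains outside $B$.
- If $G_+<0$, the solution uses $u$ as long as $G_+<0$. Hence $G_+$ stays constant, and again the solution remains outside $B$.
- If the solution is in $B$, then $G_+\ge0$ persists. It remains in $B$ until $G_-=0$ or $t=b$.

So a solution can enter $B$ only at time $a$, and it switches at most twice. This proves (ii) and (iii). For (i), a $u$-trajectory starting outside $B$ stays outside for a positive time. By (3.2), a $v$-trajectory starting in $B$ stays inside for a positive time.

Finally, suppose that $z(b)\in U$ and $|g(z(b))|<r$. Then $G_-(z(b))<0<G_+(z(b))<2r$. So the solution is in $B$ just before time $b$, and hence throughout $[a,b)$. But then (3.2) gives $G_+(z(b))\ge\eta\tau/4=2r$, a contradiction. □

Finitely many hypersurfaces can be cleared one after another. It will be essential that the cleared width remains proportional to the time used.

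LEMMA 3.4. *Let $(g_n,u_n,v_n,E_n)$, $1\le n\le n_0$, satisfy the hypotheses of Lemma 3.3 with the same $\eta$. Then there are $\kappa\in(0,1]$ and $\tau_0>0$ with the following property. For every $a\in R$ and $0<\tau\le\tau_0$, there is a tame feedback whose solutions on $[a,a+\tau]$ satisfy, for all $n$,*

$$z(a+\tau)\in E_n\ \Longrightarrow\ |g_n(z(a+\tau))|\ge\kappa\tau.$$

PROOF. Let $\Lambda_1$ bound the rate of change of every $g_n$ along trajectories within distance 1 of $\bigcup E_n$. Choose $0<\vartheta\le1/2$ with $2\vartheta\Lambda_1\le\eta/16$. Divide $[a,a+\tau)$ into consecutive intervals of lengths $\tau_n=c\vartheta^n\tau$, where $c^{-1}=\sum_{n=1}^{n_0}\vartheta^n$. On the $n$th interval use the tear for $(g_n,u_n,v_n,E_n)$, and outside $[a,a+\tau)$ use a constant. The result is tame by Lemma 3.1.

Suppose $z(a+\tau)\in E_n$. For small $\tau$, the solution is in the corresponding open set $U_n$ at the end of the $n$th interval, so $|g_n|\ge\eta\tau_n/8$ there. The remaining time is at most $2\vartheta\tau_n$, during which $g_n$ changes by at most $\eta\tau_n/16$. Take $\kappa=\min\{1,\eta c\vartheta^{n_0}/16\}$. □

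**4. Feedback synthesis from a supersolution.** Throughout this section, (A1) holds and $W$ is a supersolution on $\Omega$. We begin by replacing $W$ with a minimum of finitely many smooth functions. For smooth $\phi_i$, write

$$a_i(z,u)=(\phi_i)_t(z)+(\phi_i)_x(z)\cdot f(z,u)+L(z,u).$$

LEMMA 4.1. *Let $K\subset\Omega$ be compact and $\eta>0$. There are quadratic polynomials $\phi_1,\dots,\phi_N$, a number $\gamma>0$ and a finite set $\Gamma_0\subset\Gamma$ such that $\Phi=\min_i\phi_i$ satisfies $|\Phi-W|\le\eta$ on $K$, and*

$$z\in K,\quad\phi_i(z)\le\Phi(z)+\gamma\ \Longrightarrow\ \min_{u\in\Gamma_0}a_i(z,u)\le\eta.\tag{4.1}$$

PROOF. Let $K'\subset\Omega$ be a compact neighborhood of $K$. For $0<\beta\le\alpha$, $z\in K$ and $z'\in K'$, put

$$\Psi(z,z')=W(z')+\frac{|x-x'|^2}{2\alpha}+\frac{|t-t'|^2}{2\beta},\qquad\Psi_0(z)=\min_{z'\in K'}\Psi(z,z').$$

At a minimizer $z'$, the sum of the two quadratic terms is at most $W(z)-W(z')$. Hence, as $\alpha\to0$, we have $|z-z'|\to0$, $|x-x'|^2/\alpha\to0$ and $\Psi_0\to W$, uniformly in $z\in K$ and $\beta\le\alpha$.

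For small $\alpha$ the minimizer is interior to $K'$. Thus $(p,q)=((t-t')/\beta,(x-x')/\alpha)$ belongs to $D^-W(z')$, and (2.4) holds at $z'$. Replacing $z'$ by $z$ in $f$ and $L$ produces an error of at most

$$\Lambda|x-x'|^2/\alpha+|q|\,\omega_0(|t-t'|)+\omega_0(|z-z'|),$$

where $\Lambda$ is a Lipschitz constant and $\omega_0$ is a modulus of continuity on $K'$. Here $|q|=O(\alpha^{-1/2})$ and $|t-t'|=O(\beta^{1/2})$. Choose first $\alpha$ and then $\beta$ so that the error is at most $\eta/4$ and $|\Psi_0-W|\le\eta/2$ on $K$.

The function

$$\min_{u\in\Gamma}\{\Psi_t(z,z')+\Psi_x(z,z')\cdot f(z,u)+L(z,u)\}$$

is continuous on $K\times K'$ and is at most $\eta/4$ where $\Psi=\Psi_0$. By compactness, there is $\gamma\in(0,\eta/2]$ such that it is at most $\eta/2$ where $\Psi\le\Psi_0+2\gamma$. Take $\phi_i=\Psi(\cdot,z_i)$, where the $z_i$ form a net in $K'$ so fine that $\Phi\le\Psi_0+\gamma$ on $K$. Finally, take for $\Gamma_0$ a sufficiently fine net in $\Gamma$. □

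LEMMA 4.2. *Let $K\subset\Omega$ be compact and $\varepsilon>0$. There is a tame feedback on a neighborhood of $K$ such that every closed-loop solution $z:[s,t]\to K$ satisfies*

$$W(z(t))+\int_s^tL\le W(z(s))+\varepsilon.\tag{4.2}$$

PROOF. Let $\Theta$ be the length of a time interval containing the time projection of $K$. Choose $\eta\in(0,1)$ with $6\eta(\Theta+1)\le\varepsilon$, and apply Lemma 4.1.

Multiply $f$ and $L$ by a smooth cutoff that has compact support in $\Omega$ and equals 1 near $K$. The data are then defined everywhere and satisfy the hypotheses of Lemmas 3.3 and 3.4. We construct a tame feedback for these data and restrict it to a neighborhood of $K$.

Let $A\ge1$ bound all $|a_i|$ on $K\times\Gamma$. Let $\omega$ be a modulus such that

$$|a_i(z(t),u)-a_i(z(t'),u)|\le\omega(\ell)\quad\text{whenever } |t-t'|\le\ell,$$

for all $i$, all $u$, and all trajectories in $K$.

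*Step 1. The feedback.* Apply Lemma 3.4 to all the functions $g=\phi_j-\phi_i$ and all pairs $u,v\in\Gamma_0$, taking for $E$ the set of points of $K$ at which (3.1) holds. This gives $\kappa$ and $\tau_0$. For $\ell>0$, put

$$\tau=\eta\ell/A,\qquad r=\kappa\tau,\qquad\sigma=r/(4A),\qquad\nu=\omega(\ell)+\ell.$$

The ratio $\ell/\sigma$ does not depend on $\ell$. We can therefore fix $\ell$ so small that

$$\tau\le\tau_0,\qquad r\le\gamma,\qquad A\ell\le\eta,\qquad\omega(\ell)+3\nu\ell/\sigma\le\eta.\tag{4.3}$$

Then fix $\rho>0$ with $\rho\log N\le\eta$ and $NAe^{-r/(2\rho)}\le\eta$. For $\xi\in R^N$, let

$$\mu(\xi)=-\rho\log\sum_ie^{-\xi_i/\rho}.$$

This function is concave, and it differs from $\min_i\xi_i$ by at most $\rho\log N$. Define

$$S=\mu(\phi_1,\dots,\phi_N),\qquad\lambda_i=\frac{e^{-\phi_i/\rho}}{\sum_je^{-\phi_j/\rho}},\qquad R(z)=\min_{u\in\Gamma_0}\sum_i\lambda_i(z)a_i(z,u).$$

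Then $|S-W|\le2\eta$ on $K$.

The open sets $\{\sum_i\lambda_ia_i(\cdot,u)<R+\ell\}$, $u\in\Gamma_0$, cover the whole space. By Lemmas 3.2 and 3.1, there is a tame feedback $\mathbf u_0$ with values in $\Gamma_0$ such that

$$\sum_i\lambda_i(z)a_i(z,\mathbf u_0(z))\le R(z)+\ell\quad\text{for all } z.\tag{4.4}$$

For each integer $k$, use the feedback of Lemma 3.4 on $[k\ell,k\ell+\tau)$, and use $\mathbf u_0$ on $[k\ell+\tau,(k+1)\ell)$. The resulting feedback is tame.

In Steps 2 and 3, consider a closed-loop solution that lies in $K$ from time $k\ell$ up to some time $t_1\le(k+1)\ell$. Put $t_0=k\ell+\tau$, and suppose $t_0\le t_1$. We prove that

$$R(z(t))\le4\eta\quad\text{for } t_0\le t\le t_1.\tag{4.5}$$

*Step 2. The bound just after the tears.* Put $z_0=z(t_0)$. Choose $i$ with $\phi_i(z_0)=\Phi(z_0)$, and let $u^*$ minimize $a_i(z_0,\cdot)$ over $\Gamma_0$. Let $I$ be the set of indices $j$ with $\phi_j(z_0)<\phi_i(z_0)+r$.

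Let $j\in I$. By (4.1), there is $u_j\in\Gamma_0$ with $a_j(z_0,u_j)\le\eta$. Since $|\phi_j-\phi_i|<r$ at $z_0$, Lemma 3.4 shows that (3.1) fails at $z_0$ for $g=\phi_j-\phi_i$ and $(u,v)=(u_j,u^*)$. This means that

$$\big[a_j(z_0,u^*)-a_i(z_0,u^*)\big]-\big[a_j(z_0,u_j)-a_i(z_0,u_j)\big]<\eta.$$

Since $a_i(z_0,u^*)\le a_i(z_0,u_j)$, we obtain $a_j(z_0,u^*)\le2\eta$. Thus the single control $u^*$ serves all indices in $I$.

Now let $j\notin I$ and $t_0\le t\le\min\{t_0+\sigma,t_1\}$. Then $(\phi_j-\phi_i)(z(t))\ge r-2A\sigma=r/2$, so $\lambda_j(z(t))\le e^{-r/(2\rho)}$. Using $u^*$ in the definition of $R$, we get

$$R(z(t))\le3\eta+\omega(\ell)\quad\text{for } t_0\le t\le\min\{t_0+\sigma,t_1\}.\tag{4.6}$$

*Step 3. The bound persists.* Put $\xi_j(t)=\phi_j(z(t))+\int_{t_0}^tL$, and let $u(t)$ be the closed-loop control. Then $\dot\xi_j=a_j(z(t),u(t))$, and the gradient of $\mu$ at $\xi(t)$ is $\lambda(z(t))$. For $t_0+\sigma\le t\le t_1$, concavity gives

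$$\begin{aligned}\mu(\xi(t))-\mu(\xi(t-\sigma))&\ge\int_{t-\sigma}^t\sum_j\lambda_j(z(t))\,a_j(z(t'),u(t'))\,dt'\\&\ge\sigma\big(R(z(t))-\omega(\ell)\big).\end{aligned}$$

By the chain rule and (4.4), the left side is at most $\int_{t-\sigma}^t(R(z(t'))+\ell)\,dt'$. Hence

$$R(z(t))\le\frac1\sigma\int_{t-\sigma}^tR(z(t'))\,dt'+\nu.\tag{4.7}$$

Compare $R(z(t))$ with

$$\bar R(t)=3\eta+\omega(\ell)+3\nu(t-t_0)/\sigma.$$

By (4.6), $R(z(t))<\bar R(t)$ for $t_0<t\le\min\{t_0+\sigma,t_1\}$. At a first later time of equality, (4.7) would give $\bar R(t)\le\bar R(t)-3\nu/2+\nu$, which is impossible. So $R(z(t))\le\bar R(t)$ throughout, and (4.5) follows from (4.3).

*Step 4. The total loss.* Along a closed-loop solution $z:[s,t]\to K$, the function $S(z(\cdot))+\int L$ has derivative $\sum_j\lambda_ja_j\le A$. Its increase has three parts.

- Before the first multiple of $\ell$ in $[s,t]$, it increases by at most $A\ell\le\eta$.
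- There are at most $\Theta/\ell+1$ subsequent tearing intervals, each contributing at most $A\tau=\eta\ell$.
- At all other times its derivative is at most $5\eta$, by (4.4) and (4.5).

Replacing $S$ by $W$ at the two endpoints costs at most $4\eta$. The total is at most

$$\eta+\eta(\Theta+1)+5\eta\Theta+4\eta=6\eta(\Theta+1)\le\varepsilon.\qquad\square$$

THEOREM 4.1. *Assume (A1). Let $W$ be a continuous supersolution on $\Omega$, and let $\varepsilon(\cdot)$ be a positive continuous function on $\Omega$. Then there is a tame feedback on $\Omega$ such that every closed-loop solution on an interval $[s,t]$ satisfies*

$$W(z(t))+\int_s^tL\le W(z(s))+\max_{s\le t'\le t}\varepsilon(z(t')).\tag{4.8}$$

*In particular, exactly one maximal forward solution starts at each point of $\Omega$.*

PROOF. Take a partition $\{P_n\}$ from Lemma 3.2 and omit its empty members without renumbering. Let $\mathbf u_n$ be given by Lemma 4.2 for $K=\overline{P_n}$ and the tolerance

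$$\varepsilon_n=\frac{2^{-n}}{n}\min_{\overline{P_n}}\varepsilon.$$

The feedback equal to $\mathbf u_n$ on $P_n$ is tame by Lemma 3.1. A solution on $[s,t]$ meets finitely many cells, and it visits $P_n$ during at most $n$ intervals. Apply (4.2) on the closure of each interval and add. The total error from $P_n$ is at most $2^{-n}$ times the maximum in (4.8). □

REMARK 4.1. By Lemma 2.1, the converse also holds. A continuous function is a supersolution if and only if, for every positive tolerance, some tame feedback satisfies (4.8).

**5. Near-optimal feedback controls.** We can now answer the question raised in §1.

THEOREM 5.1. *Assume (A2). For every $\varepsilon>0$, problem (2.1)–(2.2) has an admissible $\varepsilon$-optimal feedback. It takes finitely many values on each bounded set. Its trajectories have finitely many switchings, and their number is bounded on each bounded set of initial data.*

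PROOF. Extend the data as in Remark 2.1 and fix $u_0\in\Gamma$. Put $W=V$ for $t\le T$. For $t>T$, put

$$W(t,x)=h(\bar x(T))-\int_T^tL(t',\bar x(t'),u_0)\,dt',$$

where $\bar x$ is the $u_0$-trajectory through $(t,x)$. Then $W$ is continuous on $R\times R^d$.

The hypothesis of Lemma 2.1 holds: use a $\delta^2$-optimal control when $s<T$, and use $u_0$ when $s\ge T$. Apply Theorem 4.1 with constant tolerance $\varepsilon$. By linear growth, solutions from a bounded set stay in a compact set up to time $T$. Lemma 2.2 gives admissibility, and (4.8) with $t=T$ gives $\varepsilon$-optimality. The remaining assertions follow from tameness. □

EXAMPLE 5.1. Let $\dot x=u$, $\Gamma=[-1,1]$, $L=0$ and $h(x)=-\sqrt{1+x^2}$. Then $V(t,x)=h(|x|+T-t)$.

*No admissible feedback is optimal.* From $y\ne0$, the only optimal motion is away from the origin at unit speed. An optimal feedback therefore has both $x=t$ and $x=-t$ as solutions from $(0,0)$.

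*Continuous dependence is impossible for small $\varepsilon$.* If the terminal state depends continuously on the state $y$ at time 0, then it vanishes for some $y$. The loss from that point is at least $\sqrt{1+T^2}-1$. By the Arzelà-Ascoli theorem, the same bound applies to every admissible feedback whose solution set is closed under uniform convergence.

*A tear solves the problem.* For $k\tau\le t<(k+1)\tau$, put

$$\mathbf u(t,x)=\begin{cases}1,&\text{if } x+t-k\tau\ge0,\\-1,&\text{if } x+t-k\tau<0.\end{cases}$$

The quantity $x+t-k\tau$ increases in the first region and is constant in the second. Hence solutions are unique. After the first multiple of $\tau$ they move optimally, so the loss is at most $2\tau$.

State constraints are singled out as a difficult case in the concluding remarks of Zhou (1996). For open constraints and a terminal cost, Theorem 4.1 applies even when the value function is discontinuous.

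THEOREM 5.2. *Let $f$ satisfy (A2) and let $L=0$. Let $X\subset R\times R^d$ be open, and let $h:R^d\to R\cup\{+\infty\}$ be upper semicontinuous and bounded below. Put*

$$V_X(s,y)=\inf\{h(x(T)):\ z(\cdot)\text{ is a trajectory from }(s,y)\text{ lying in } X\text{ on }[s,T]\}.$$

*For every $\varepsilon>0$, there is a feedback with the following property. From every $(s,y)$ with $V_X(s,y)<\infty$, there is exactly one closed-loop solution on $[s,T]$. It lies in $X$ and satisfies $h(x(T))\le V_X(s,y)+\varepsilon$.*

PROOF. For each integer $k$ and $s\le T$, define

$$\Delta_k(s,y)=\sup_{u(\cdot)}\min\Big\{1,\ \min_{s\le t\le T}\operatorname{dist}(z(t),X^c),\ \operatorname{dist}\big(x(T),\{h\ge k\varepsilon\}\big)\Big\}.$$

Trajectories depend continuously on their initial data, uniformly in the control, so $\Delta_k$ is continuous. Since $X^c$ and $\{h\ge k\varepsilon\}$ are closed, the open set $O_k=\{s<T,\ \Delta_k>0\}$ equals $\{s<T,\ V_X<k\varepsilon\}$.

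Along a trajectory that nearly attains the supremum, $\Delta_k$ falls below its initial value by arbitrarily little. By Lemma 2.1, $-\log\Delta_k$ is a supersolution on $O_k$. Theorem 4.1 with tolerance 1 gives a tame feedback $\mathbf u_k$ on $O_k$ along whose solutions

$$\Delta_k(z(t))\ge e^{-1}\Delta_k(z(s)).$$

By linear growth, these solutions remain in $O_k$ for $t<T$ and extend to time $T$ with $\Delta_k(z(T))>0$. Thus they lie in $X$ and satisfy $h(x(T))<k\varepsilon$.

Use $\mathbf u_k$ on $O_k\setminus O_{k-1}$, and use a constant outside $\bigcup_kO_k$. A trajectory starting in $O_k\setminus O_{k-1}$ cannot enter $O_{k-1}$ while it remains in $O_k\subset X$. Otherwise, concatenating controls would give $V_X<(k-1)\varepsilon$ at its initial point. So the closed-loop solutions from that point are exactly those of $\mathbf u_k$. There is only one, and its cost is less than $k\varepsilon\le V_X(s,y)+\varepsilon$. □

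REMARK 5.1. An open target is imposed by setting $h=+\infty$ outside it. A running cost that is locally Lipschitz and of linear growth in $x$ can be included by adjoining the accumulated cost to the state, provided the total cost is bounded below. The feedback then depends on that variable too.

EXAMPLE 5.2. The constraint set cannot be taken closed. Let $\dot x=u\in[-1,1]$ and $X=\{|x|\ge t\}$. From $(s,\pm s)$ with $s>0$, the only feasible trajectory is $x=\pm t$. Any feedback that respects the constraint therefore has two solutions from $(0,0)$.

We next allow random changes of mode, as in production systems with unreliable machines. Let the mode be a finite Markov chain with jump rates $c_{ij}$, $j\ne i$, and put $c_i=\sum_{j\ne i}c_{ij}$. In mode $i$, let the data $(f_i,L_i,h_i)$ satisfy (A2), with $L_i$ and $h_i$ bounded. Let $V_i$ be the infimum of the expected cost over controls adapted to the chain. We use the standard dynamic programming result (Davis 1993, Fleming and Soner 1992) that the $V_i$ are bounded and continuous and satisfy

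$$V_i(s,y)=\inf_{u(\cdot)}\Big\{\int_s^Te^{-c_i(t-s)}\Big[L_i+\sum_{j\ne i}c_{ij}V_j\Big]dt+e^{-c_i(T-s)}h_i(x(T))\Big\},\tag{5.1}$$

where the infimum is over deterministic trajectories of $f_i$.

COROLLARY 5.1. *In this setting, for every $\varepsilon>0$ there are feedbacks $\mathbf u_i(t,x)$ such that, from every initial time, state and mode, the closed-loop equation has exactly one solution for almost every path of the chain. Its expected cost $J_i(s,y)$ is at most $V_i(s,y)+\varepsilon$.*

PROOF. By (5.1), $e^{-c_is}V_i(s,y)$ is the value function of a problem satisfying (A2). Theorem 5.1 gives an admissible $\mathbf u_i$ that attains (5.1) within $\delta$ from all initial data.

Solving between successive jumps gives a unique closed-loop path. Solutions depend on their initial data in a Borel way, because the solution map has a Borel graph. Let $\bar c=\max_ic_i$, and let $Y(s)$ be the supremum of $J_i(t,y)-V_i(t,y)$ over $i$, $y$ and $t\ge s$. Conditioning on the first jump gives

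$$Y(s)\le\delta+\bar c\int_s^TY(t)\,dt.$$

Hence $Y\le\delta e^{\bar cT}$. Take $\delta=\varepsilon e^{-\bar cT}$. □

**6. Stabilization.** Consider $\dot x=f(x,u)$ on $R^d$. Assume that $f$ is continuous and locally Lipschitz in $x$ uniformly in $u\in\Gamma$, and that $f(0,u_0)=0$ for some $u_0\in\Gamma$.

The system is *globally asymptotically controllable* if every state can be steered asymptotically to 0, and states close to 0 can be so steered while remaining close to 0. We use the following theorem of Sontag (1983), in the form given by Clarke et al. (1997). Such a system has continuous positive definite functions $W$ and $L$ on $R^d$, with $W(x)\to\infty$ as $|x|\to\infty$, such that

$$\min_{u\in\Gamma}q\cdot f(x,u)\le-L(x)\quad\text{for all } x\ne0,\ q\in D^-W(x).\tag{6.1}$$

THEOREM 6.1. *Under the assumptions of this section, the following are equivalent.*

(a) *The system is globally asymptotically controllable.*

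(b) *There is a feedback $\mathbf u(t,x)$, periodic in $t$, such that exactly one closed-loop solution on $[s,\infty)$ starts at each $(s,y)$, and the origin is uniformly globally asymptotically stable.*

PROOF. Clearly (b) implies (a). Assume (a). By (6.1), $W$ is a supersolution on $R\times(R^d\setminus\{0\})$.

Choose a positive continuous function $\varepsilon(x)$ on $R^d\setminus\{0\}$ such that $\varepsilon\le W/2$, and such that $2\varepsilon(x)\le\int L$ for every trajectory of duration 1 passing through $x$. This is possible because speeds are locally bounded, so these integrals are locally bounded away from zero.

Take the feedback of Theorem 4.1 for $0\le t<1$ and repeat it with period 1. By Lemma 3.1 it is tame away from $x=0$. Set it equal to $u_0$ at $x=0$.

Consider a solution that avoids the origin. On a subinterval $[s,t]$ of one period, apply (4.8) up to a time at which $W$ is largest. This gives $\max_{[s,t]}W\le2W(x(s))$. Over a full period, (4.8) gives

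$$W(x(k+1))+\frac12\int_k^{k+1}L\le W(x(k)).\tag{6.2}$$

Consequently,

$$W(x(t))\le4W(x(s))\quad\text{for all } t\ge s.\tag{6.3}$$

A maximal solution away from the origin is therefore either global or tends to the origin in finite time. In the latter case we continue it by 0. No solution can leave the origin, as is seen by letting $s$ decrease to the time of departure in (6.3). This proves existence and uniqueness. It also shows that (6.3) holds for all solutions, which gives uniform stability and boundedness.

Finally, let $W(y)\le b$, and suppose that $W(x(t))>\delta$ on $[s,s+n+1]$. This interval contains $n$ full periods, so (6.2) yields

$$\frac n2\min\{L(x):\ \delta\le W(x)\le4b\}\le2b.$$

Thus the solution reaches $\{W\le\delta\}$ within a time depending only on $b$ and $\delta$. By (6.3), it then stays in $\{W\le4\delta\}$. □

EXAMPLE 6.1. The feedback in (b) cannot in general be independent of time. Consider the system of Artstein (1983), written as $\dot w=uw^2$ with $w$ complex and $u\in[-1,1]$. The variable $\zeta=1/w$ satisfies $\dot\zeta=-u$. A constant control $\pm1$ increases $|\zeta|$ monotonically to infinity, so the system is globally asymptotically controllable.

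Suppose that a time-invariant feedback has the properties in (b). On the invariant line $\operatorname{Im}\zeta=1$, it gives a scalar autonomous equation for $\xi=\operatorname{Re}\zeta$ with unique forward solutions. Every solution tends to $+\infty$ or $-\infty$, and by stability both limits occur. Solutions are strictly monotone, since a repeated value would make a solution periodic. They also cannot cross. Hence there is $\xi^*$ such that solutions starting on its left go left, and those starting on its right go right.

Let $\xi_n\uparrow\xi^*$. The solution from $\xi_{n+1}$ passes through $\xi_n$. The times these solutions take to reach $\xi^*-1$ increase, and they are bounded by uniform attraction. After time translations, the solutions therefore fit together into one that starts at $\xi^*$ and moves left. The same argument gives a solution from $\xi^*$ that moves right, contradicting uniqueness.

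**7. Concluding remarks.** For finite-horizon deterministic problems satisfying (A2), the classical definition of an admissible feedback costs nothing in value. The closed-loop equation can be kept as an ordinary differential equation with unique solutions, and one feedback can serve all initial data to any prescribed accuracy.

The construction has limitations. The boundary of a tear consists of exact trajectories of the system, so we make no claim of robustness to errors in the model or the measurements. Patchy feedbacks, which give up uniqueness, do have robustness properties. Nor do we estimate the number of switchings in terms of $\varepsilon$.

Two questions remain open. The obstruction in Example 6.1 comes from motion confined to a curve. It would be interesting to know whether time-invariant feedbacks suffice when the available velocities are nowhere collinear outside the origin. The second question concerns controlled diffusions whose noise vanishes on part of the state space. There the boundary of a tear need not be invariant, and the present argument does not apply.
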